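\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}

\title{\bf A Short Proof of the Convergence Rate of a Distributed Two-Time-Scale Gradient Method under Random Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distributed two-time-scale gradient method, in which agents minimize a smooth, strongly convex sum while exchanging randomly rounded estimates. Our contribution is a short proof of the $\bigO((\ln k)^2/\sqrt{k})$ rate given by Vasconcelos, Doan and Mitra, for the same step sizes and output. The key step is to subtract from the iterates a linear process in which the gradients are frozen at the optimum. One elementary induction then bounds both this process and the remainder. The argument needs no coupled Lyapunov function, no moving fixed point and no estimates of step-size products. It yields the rate without assuming bounded gradients.
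\end{abstract}

\section{Introduction}

Agents that train a common model over a digital network have to round the estimates they exchange. In a consensus-based gradient method, the rounding errors accumulate in the network average. Two-time-scale methods control this effect by giving the averaging step its own diminishing step size, which decays more slowly than the gradient step size.

For strongly convex problems, \cite{RMHP} obtains rates arbitrarily close to $k^{-1/2}$ with step sizes tuned to the horizon, and \cite{DMR} obtains $k^{-1/3}$, up to logarithms, with a projection. Vasconcelos, Doan and Mitra \cite{VDM} let the quantization bins grow and give the rate $(\ln k)^2/\sqrt{k}$. They derive a consensus inequality and an optimality inequality involving function values. They then join the two in a Lyapunov function with a time-varying weight and estimate a weighted telescoping sum.

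Two other approaches treat the same recursion under different noise models. In \cite{RTM}, the rate $k^{-1/2}$ is proved for noise of bounded variance, on time-varying graphs and without bounded gradients. That proof unrolls the dynamics and controls the feedback between the consensus and optimality errors, using eight auxiliary lemmas. In \cite{LM}, the noiseless update is viewed as a contraction and the iterates are compared with its fixed point; see also \cite{M22,M26}. This point is only implicitly defined. Its distance from the optimum needs a separate estimate, and it moves when the ratio of the step sizes changes.

The contribution of this note is a simpler proof of the theorem of \cite{VDM}. We compare the iterates with an explicit linear process, driven by the gradients at the optimum and by the part of the noise that averages to zero across the network. This process can be bounded without knowing where the iterates are, so there is no feedback to resolve. It is propagated by the same averaging matrix as the iterates, so there is no drift term either.

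The ingredients have precedents. The contraction property is standard and is the basis of \cite{LM}. Reference sequences built from gradients at the optimum are used for random reshuffling in \cite{MKR}, and an averaged noise sequence is subtracted in the two-time-scale analysis of \cite{Chandak}. Our induction is a form of Chung's lemma \cite{Chung,JLMQ}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The vector of ones is $\one$, and $W=I-\frac1n\one\one^T$. A bar denotes an average over the agents.

\section{Problem formulation}

A group of $n\ge2$ agents minimizes $f=\sum_{i=1}^nf_i$ over $\mathbb{R}^d$, and agent $i$ knows only $f_i$.

\begin{assumption}\label{as:f}
Each $f_i$ is differentiable and $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

Let $x^*$ be the minimizer, $f^*=f(x^*)$ and $\kappa=L/\mu$. Each $\nabla f_i$ is also $L$-Lipschitz (Appendix~A). Since $f$ is $n\mu$-strongly convex, $n\le\kappa$. The second assumption concerns the iterates $x_k^i$ and the quantizer parameter $C>0$ introduced below.

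\begin{assumption}\label{as:g}
For all $i$ and $k\ge0$, we have $\E\|\nabla f_i(x_k^i)\|^2\le C^2$.
\end{assumption}

\begin{remark}
In \cite{VDM} it is assumed that $\|\nabla f_i\|\le C$ on all of $\mathbb{R}^d$, which no strongly convex function satisfies. Assumption~\ref{as:g} is weaker and can be satisfied (Remark~\ref{rem:sat}). We use it only to put our bound in the form printed there.

The text of Assumption~1 in \cite{VDM} assigns the modulus $\mu$ to $f_i$, while its display is written for $f$. We follow the text. The theorem would be false if $\mu$ were only a modulus of the sum. Indeed, for $f_i(x)=\mu(x-1)^2/(2n)$ and $n>16$, the bias $1-\E\bar x_k=\prod_{t=1}^k(1-\frac{4}{nt})$ has order $k^{-4/n}$, so the objective error is at least of order $k^{-8/n}$.
\end{remark}

The agents communicate over a connected undirected graph. The averaging matrix $A=[a_{ij}]$ is symmetric and doubly stochastic, with second largest eigenvalue $\sigma_2<1$. We put $\gamma=1-\sigma_2\in(0,2]$.

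\subsection{Random quantization}
Given a grid of spacing $\Delta$, a number $x$ between consecutive grid points $\tau$ and $\tau+\Delta$ is rounded up with probability $(x-\tau)/\Delta$, and down otherwise. The error has mean zero, magnitude at most $\Delta$ and variance at most $\Delta^2/4$. Vectors are rounded coordinatewise, and each agent uses its own fresh randomness.

\subsection{Distributed two-time-scale gradient method under random quantization}
Starting from $x_0^i=0$, agent $i$ sends its neighbors a rounded copy $q_k^i$ of $x_k^i$ and computes
\begin{equation}\label{eq:alg}
x_{k+1}^i=(1-\beta_k)x_k^i+\beta_k\sum_{j=1}^na_{ij}q_k^j-\alpha_k\nabla f_i(x_k^i).
\end{equation}
The step sizes and the output are those of \cite{VDM}:
\begin{equation}\label{eq:steps}
\alpha_k=\frac{4}{\mu(k+1)},\qquad
\beta_k=\frac{4}{\gamma(k+1)^{3/4}},\qquad
z_k^i=\frac{2}{k(k+1)}\sum_{t=0}^{k-1}(t+1)x_t^i.
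\end{equation}

\subsection{Quantization with increasing bin size}
We take $q_0^i=0$. At time $k\ge1$ the grid is $\Delta_k(\mathbb{Z}+\frac12)$, where
\[
\Delta_k=\frac{2C}{2^b-1}\sum_{t=0}^{k-1}\alpha_t .
\]
Its $2^b$ points nearest the origin are the levels of the $b$-bit quantizer of \cite{VDM}. Thus \eqref{eq:alg} is the algorithm of \cite{VDM} whenever the latter is defined. We continue the grid beyond these levels because the argument in \cite[Proposition~1]{VDM} that the iterates stay in range needs $\beta_k\le1$, which fails initially. We neither use nor claim that proposition.

\subsection{Preliminary definitions and alternative representations}
Let $X_k$ and $E_k$ be the $n\times d$ matrices with rows $x_k^i$ and $e_k^i=q_k^i-x_k^i$. For a matrix $X$ with rows $x^i$, let $G(X)$ have rows $\nabla f_i(x^i)$. Put $X^*=\one x^{*T}$ and $G^*=G(X^*)$, so that $\one^TG^*=0$. Then \eqref{eq:alg} reads
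\begin{equation}\label{eq:matrix}
X_{k+1}=T_k(X_k)+\beta_kAE_k,\qquad
T_k(X)=A_kX-\alpha_kG(X),\qquad
A_k=(1-\beta_k)I+\beta_kA.
\end{equation}
Both $A$ and $W$ have operator norm $1$.

Let $\F_k$ be generated by $E_0,\dots,E_{k-1}$. Given $\F_k$, the errors $e_k^i$ are independent and centered, so
\begin{equation}\label{eq:noise}
\E\|E_k\|^2\le nv_k,\qquad \E\|\one\bar e_k^T\|^2\le v_k,\qquad\text{where } v_k=d\Delta_k^2/4 .
\end{equation}
The sequence $v_k$ is nondecreasing and is $\bigO((\ln k)^2)$. Finally, let
\[
k_0=\min\{k:\ 2\beta_k+L\alpha_k\le1\},\qquad M=\max_{k\le k_0}\E\|X_k-X^*\|^2 .
\]
Each $X_k$ is a bounded random matrix, so $M$ is finite.

\section{Main result}

Part (a) below gives the rate explicitly. Part (b) is Theorem~1 of \cite{VDM}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:f} hold, and consider the method \eqref{eq:alg}--\eqref{eq:steps}.

\smallskip\noindent
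(a) For every agent $i$ and every $k\ge1$,
\[
\E\|X_k-X^*\|^2\le R_k\qquad\text{and}\qquad \E f(z_k^i)-f^*\le LR_k,
\]
where
\begin{equation}\label{eq:R}
R_k=\frac{4M(k_0+1)}{k+1}+\frac{48\kappa^2nv_k}{\gamma^2(k+1)^{3/4}}
+\frac{12\kappa^2\|G^*\|^2}{\mu^2\sqrt{k+1}}+\frac{16v_k}{\gamma^2\sqrt{k+1}} .
\end{equation}
(b) If Assumption~\ref{as:g} also holds, then for every $i$ and every $k\ge2$,
\begin{equation}\label{eq:rate}
\E f(z_k^i)-f^*\le\bigO\left(\frac{\E\|x_0-x^*\|^2}{k^2}+\frac{n^2(\ln k)^2}{(1-\sigma_2)^2k^{3/4}}+\frac{(\ln k)^2}{(1-\sigma_2)\sqrt k}\right),
\end{equation}
with a constant that depends only on $L,\mu,C,d$ and $b$.
\end{theorem}

\begin{remark}
The leading term of \eqref{eq:R} has $\gamma^{-2}$, whereas \eqref{eq:rate} has $\gamma^{-1}$. The recursion in \cite[Appendix~B]{VDM} also has $\gamma^{-2}$, through $\beta_k^2$, but one power is dropped in the statement of Lemma~3 there. Section~\ref{sec:ex} shows that $\gamma^{-2}$ is necessary in \eqref{eq:R}. The form \eqref{eq:rate} is nevertheless true, because Assumption~\ref{as:g} and these step sizes force a lower bound on $\gamma$. That bound deteriorates rapidly with $b$, so \eqref{eq:R} is the more informative estimate.
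\end{remark}

\begin{remark}\label{rem:sat}
If $2^b-1\ge C$, then $\Delta_k\le2\sum_{t<k}\alpha_t$, so $M$ and $\sup_kR_k$ are bounded independently of $C$ and $b$. By (a), so are the second moments of the gradients. Hence, for every problem satisfying Assumption~\ref{as:f}, Assumption~\ref{as:g} holds when $C$ is large enough and $2^b-1\ge C$.
\end{remark}

\section{Analysis}

We prove one induction lemma and apply it twice.

\begin{lemma}\label{lem:ind}
Let $B_k\ge0$ be such that $(k+1)B_k$ is nondecreasing, and let $u_k$ be random matrices with $\E\|u_k\|^2\le2B_k$ for $k\le k_0$. Suppose that for $k\ge k_0$,
\[
u_{k+1}=p_k+h_kw_k+\xi_k,
\]
where $h_k\in[\frac{2}{k+2},1]$ is deterministic, $p_k$ and $w_k$ are $\F_k$-measurable, $\E[\xi_k\mid\F_k]=0$, and
\[
\|p_k\|\le(1-h_k)\|u_k\|,\qquad \E\|w_k\|^2+h_k^{-1}\E\|\xi_k\|^2\le B_k .
\]
Then $\E\|u_k\|^2\le2B_k$ for all $k$.
\end{lemma}

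\begin{proof}
Assume the bound at some $k\ge k_0$. The cross term with $\xi_k$ has mean zero, so convexity of the square gives
\begin{align*}
\E\|u_{k+1}\|^2&\le\E\big[\big((1-h_k)\|u_k\|+h_k\|w_k\|\big)^2\big]+\E\|\xi_k\|^2\\
&\le(1-h_k)\E\|u_k\|^2+h_kB_k
\le(2-h_k)B_k\le2\,\frac{k+1}{k+2}\,B_k\le2B_{k+1}.\qedhere
\end{align*}
\end{proof}

Now define the comparison process by $N_k=0$ for $k\le k_0$ and
\begin{equation}\label{eq:N}
N_{k+1}=A_kN_k-\alpha_kG^*+\beta_kWAE_k,\qquad k\ge k_0 .
\end{equation}
It contracts on the fast time scale.

\begin{lemma}\label{lem:N}
For all $k$, we have $\E\|N_k\|^2\le2B_k$, where
\[
B_k=\frac{\|G^*\|^2}{\mu^2\sqrt{k+1}}+\frac{4nv_k}{\gamma^2(k+1)^{3/4}} .
\]
\end{lemma}

\begin{proof}
Since $\one^TG^*=0$ and $\one^TW=0$, the columns of $N_k$ stay in $\one^\perp$. On this subspace the eigenvalues of $A_k$ lie in $[1-2\beta_k,1-\gamma\beta_k]$, and $2\beta_k\le1$ for $k\ge k_0$. Hence $\|A_kN_k\|\le(1-h_k)\|N_k\|$ with $h_k=\gamma\beta_k=4(k+1)^{-3/4}\le1$. By \eqref{eq:noise}, Lemma~\ref{lem:ind} applies with
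\[
p_k=A_kN_k,\qquad w_k=-\frac{G^*}{\mu(k+1)^{1/4}},\qquad \xi_k=\beta_kWAE_k.\qedhere
\]
\end{proof}

The remainder contracts on the slow time scale.

\begin{lemma}\label{lem:U}
For all $k$, the matrix $U_k=X_k-X^*-N_k$ satisfies $\E\|U_k\|^2\le2B_k'$, where
\[
B_k'=2\kappa^2B_k+\frac{4v_k}{\gamma^2\sqrt{k+1}}+\frac{M(k_0+1)}{k+1}.
\]
\end{lemma}

\begin{proof}
For $k\le k_0$ we have $\E\|U_k\|^2\le M\le B_k'$. Let $k\ge k_0$ and $h_k=\mu\alpha_k=4/(k+1)\le1$. Since $L\alpha_k\le1-\beta_k$, the map $X\mapsto(1-\beta_k)X-\alpha_kG(X)$ is $(1-\beta_k-h_k)$-Lipschitz (Appendix~A, applied to each row). Adding $\beta_kAX$ shows that $T_k$ is $(1-h_k)$-Lipschitz.

Subtract \eqref{eq:N} from \eqref{eq:matrix}. Since $A_kX^*=X^*$ and $(I-W)AE_k=\one\bar e_k^T$, we get
\[
U_{k+1}=\underbrace{T_k(X_k)-T_k(X^*+N_k)}_{p_k}
+h_k\underbrace{\frac{G(X^*)-G(X^*+N_k)}{\mu}}_{w_k}
+\underbrace{\beta_k\one\bar e_k^T}_{\xi_k}.
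\]
Here $\|p_k\|\le(1-h_k)\|U_k\|$ and $\|w_k\|\le\kappa\|N_k\|$. By Lemma~\ref{lem:N} and \eqref{eq:noise},
\[
\E\|w_k\|^2+h_k^{-1}\E\|\xi_k\|^2\le2\kappa^2B_k+\frac{4v_k}{\gamma^2\sqrt{k+1}}\le B_k',
\]
so Lemma~\ref{lem:ind} applies.
\end{proof}

\section{Proof of Theorem 1}

\begin{proof}[Proof of (a)]
Lemmas~\ref{lem:N} and~\ref{lem:U} give $\E\|X_k-X^*\|^2\le4B_k+4B_k'\le R_k$ for all $k\ge0$. The function $f$ is convex, $f(x)-f^*\le\frac L2\|x-x^*\|^2$, and $(t+1)R_t$ is nondecreasing. Therefore
\[
\E f(z_k^i)-f^*\le\frac{L}{k(k+1)}\sum_{t=0}^{k-1}(t+1)R_t\le LR_k.\qedhere
\]
\end{proof}

This proves the rate $\bigO((\ln k)^2/\sqrt k)$. It remains to express the constants as in \cite{VDM}.

\begin{proof}[Proof of (b)]
Put $\rho=2C/\mu$. As in \cite{RSS}, strong convexity turns the gradient bound into a bound on the iterates. We have $\mu\|x_k^i\|\le\|\nabla f_i(x_k^i)-\nabla f_i(0)\|$ and $n\mu\|x^*\|\le\|\nabla f(0)\|$. Since $x_0^i=0$, Assumption~\ref{as:g} yields
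\begin{equation}\label{eq:apriori}
\E\|x_k^i\|^2\le\rho^2,\qquad\|x^*\|\le\rho .
\end{equation}
Thus $M\le4n\rho^2$, and $\|G^*\|^2\le n(C+L\rho)^2\le\kappa(C+L\rho)^2$. Also $k_0+1\le(16/\gamma)^{4/3}+8\kappa=\bigO(\gamma^{-2})$. Substituting in \eqref{eq:R},
\[
LR_k=\bigO\left(\frac{n(\ln k)^2}{\gamma^2k^{3/4}}+\frac{(\ln k)^2}{\gamma^2\sqrt k}\right).
\]
This implies \eqref{eq:rate} once we show that $1/\gamma=\bigO(1)$.

Let $m=m(b)$ be the first integer with $\sum_{t=1}^m1/t\ge2^b-1$. Then $\|q_m^i\|\ge\Delta_m/2\ge2\rho$, so $\E\|e_m^i\|^2=\E\|q_m^i\|^2-\E\|x_m^i\|^2\ge3\rho^2$. The average $\bar x_{m+1}$ is an $\F_m$-measurable vector plus $\beta_m\bar e_m$. Hence, by \eqref{eq:apriori},
\[
\rho^2\ge\E\|\bar x_{m+1}\|^2\ge\beta_m^2\,\E\|\bar e_m\|^2\ge3\beta_m^2\rho^2/n .
\]
It follows that $\beta_m^2\le n\le\kappa$, and so $1/\gamma\le\sqrt\kappa\,(m+1)^{3/4}/4$.
\end{proof}

\section{An example}\label{sec:ex}

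This example is not needed for the proof. It shows that the last term of \eqref{eq:R} can be attained, up to an absolute factor. Take $n=2$, $d=1$, $a_{12}=\gamma/2$, and
\[
f_1(x)=\tfrac\mu2(x-1)^2,\qquad f_2(x)=\tfrac\mu2(x+1)^2 .
\]
Then $x^*=0$, $L=2\mu$, and $\bar x_{k+1}=(1-\frac4{k+1})\bar x_k+\beta_k\bar e_k$. Since $|q_k^i|\ge\Delta_k/2$, we have $\E(e_k^i)^2\ge v_k-R_k\ge v_k/2$ for large $k$.

The average output $\bar z_k$ is a linear combination of the orthogonal variables $\beta_s\bar e_s$. For large $k$ and $k/4\le s\le k/2$, the coefficient is at least $\frac12(1-16/k)^k$, and $v_s\ge v_k/2$. Summing over these $s$ gives, for an absolute constant $c>0$ and all large $k$,
\[
\max_i\E f(z_k^i)-f^*\ge\mu\,\E\bar z_k^2\ge\frac{cLv_k}{\gamma^2\sqrt k}.
\]

If $C$ is large and $2^b-1\ge C$, every message in this example fits in $b$ bits. Up to time $k_0$ the iterates are bounded independently of $C$, so they are in range. Afterwards $x_{k+1}^i$ is a convex combination of $x_k^i$, $q_k^1$, $q_k^2$ and $\pm1$, so it stays in range.

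\section{Conclusions}

Freezing the gradients at the optimum splits the error into a linear process and a remainder, each of which contracts on one time scale. The same induction bounds both, and the monotonicity that drives it also handles the weighted output. This proves the theorem of \cite{VDM}, and gives its rate for the last iterate as well, without a gradient bound.

\section*{Appendix A: Useful inequalities}

We use the following textbook fact \cite[Theorem~2.1.5]{Nesterov}.

\begin{proposition}
A differentiable convex function $\phi$ on $\mathbb{R}^d$ has an $\ell$-Lipschitz gradient if and only if $\frac\ell2\|\cdot\|^2-\phi$ is convex, that is, if and only if $\phi(y)\le\phi(x)+\nabla\phi(x)^T(y-x)+\frac\ell2\|y-x\|^2$ for all $x,y$.
\end{proposition}

It has two consequences under Assumption~\ref{as:f}. First, $\nabla f_i$ is $L$-Lipschitz, because
\[
\tfrac L2\|\cdot\|^2-f_i=\big(\tfrac L2\|\cdot\|^2-f\big)+\sum_{j\ne i}f_j
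\]
is convex. Second, if $0\le L\alpha\le\theta$, then $x\mapsto\theta x-\alpha\nabla f_i(x)$ is $(\theta-\mu\alpha)$-Lipschitz. Indeed, it is the gradient of the convex function $\phi=\frac\theta2\|\cdot\|^2-\alpha f_i$, and $\frac{\theta-\mu\alpha}{2}\|\cdot\|^2-\phi=\alpha(f_i-\frac\mu2\|\cdot\|^2)$ is convex.

\begin{thebibliography}{13}

\bibitem{RMHP}
A.~Reisizadeh, A.~Mokhtari, H.~Hassani, and R.~Pedarsani, ``An exact quantized decentralized gradient descent algorithm,'' \emph{IEEE Transactions on Signal Processing}, vol.~67, no.~19, pp.~4934--4947, 2019.

\bibitem{DMR}
T.~T. Doan, S.~T. Maguluri, and J.~Romberg, ``Convergence rates of distributed gradient methods under random quantization: A stochastic approximation approach,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, pp.~4469--4484, 2021.

\bibitem{VDM}
M.~M. Vasconcelos, T.~T. Doan, and U.~Mitra, ``Improved convergence rate for a distributed two-time-scale gradient method under random quantization,'' arXiv:2105.14089, 2021.

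\bibitem{RTM}
H.~Reisizadeh, B.~Touri, and S.~Mohajer, ``Distributed optimization over time-varying graphs with imperfect sharing of information,'' arXiv:2106.08469, 2021.

\bibitem{LM}
E.~G. Larsson and N.~Michelusi, ``Unified analysis of decentralized gradient descent: A contraction mapping framework,'' arXiv:2503.14353, 2025.

\bibitem{M22}
N.~Michelusi, ``Non-coherent over-the-air decentralized gradient descent,'' arXiv:2211.10777, 2022.

\bibitem{M26}
N.~Michelusi, ``Decentralized gradient descent: Bottleneck regimes and budget complexity,'' arXiv:2607.12172, 2026.

\bibitem{MKR}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' arXiv:2006.05988, 2020.

\bibitem{Chandak}
S.~Chandak, ``$O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation,'' arXiv:2504.19375, 2025.

\bibitem{Chung}
K.~L. Chung, ``On a stochastic approximation method,'' \emph{Annals of Mathematical Statistics}, vol.~25, no.~3, pp.~463--483, 1954.

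\bibitem{JLMQ}
L.~Jiang, X.~Li, A.~Milzarek, and J.~Qiu, ``A generalized version of Chung's lemma and its applications,'' arXiv:2406.05637, 2024.

\bibitem{RSS}
A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' in \emph{Proceedings of the 29th International Conference on Machine Learning}, 2012.

\bibitem{Nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
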